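# MINIMAX LIMITS OF REFERENCE-DRIVEN CONFORMAL CALIBRATION UNDER BAND-PLACED POISONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent defense against calibration poisoning compares the calibration scores with a small clean reference, aiming to hold the operating level at $1-\alpha$ wherever the poison is placed. We determine how accurately any rule can do this. The setting has continuous scores, $n$ reference points, and $m\ge n$ calibration points under Huber contamination at rate at most $\epsilon\le 1/2$, with $\alpha$ and a confidence level above $1/2$ held fixed. If the poison lies in $k$ score bands of unknown location, the minimax level error has order $m^{-1/2}+\min\{\epsilon,n^{-1/2},\Psi\}$, where $\Psi$ is an explicit function of $n$ and the clean masses allowed to the bands. For $k=o(\sqrt n)$ bands of total clean mass $o(k/n)$, fixed $\epsilon>0$, and $m$ large enough, the minimax error is $(\tfrac12+o(1))\,k\log(n/k^2)/n$. Without knowledge of $k$, the constant $\tfrac12$ becomes exactly $\max\{\alpha,1-\alpha\}$. At fixed $\epsilon>0$, against one band of zero clean mass, a reference of order $\sqrt m\log m$ is necessary and sufficient to recover the $m^{-1/2}$ accuracy of unpoisoned calibration. Against $k$ bands of clean mass $1/k^2$ each, no rule improves on the rate of the reference alone.

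## 1 INTRODUCTION

A conformal anomaly detector raises an alarm when a score exceeds a quantile of its calibration scores (Vovk et al., 2005; Bates et al., 2023). An attacker who writes to the calibration stream can move that quantile. Anonymous (2026) show that upper-tail contamination at rate $\epsilon=\alpha$ already stops all false alarms, and they analyze two repairs. The first, RCAD, trims using a known $\epsilon$ and brackets the operating level in an interval of width about $2\epsilon$ plus sampling error. The second, RCAD-U, replaces $\epsilon$ by a clean reference sample and is designed to pin the level for every placement of the poison. Their experiments vary the quantile band that holds the poison and the size of the reference, but they give no error bound for RCAD-U.

Any reference-driven rule faces an objection. With $n$ clean scores in hand, the defender can discard the calibration set and obtain level error of order $n^{-1/2}$. The question is whether the poisoned sample can improve on that, and by how much.

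The answer depends on placement. The reference cuts the score axis into $n+1$ gaps, and its $n^{-1/2}$ error arises because the clean masses of these gaps are unknown. A large calibration sample measures the relative mass of every gap that the attacker leaves alone. The remaining error is governed by how much poison can pass for the natural variation among gaps, and we compute that amount.

**Contributions.**

- We find the minimax level error, up to constants depending on $\alpha$ and the confidence level, for all $m\ge n$ and every list of band masses. Some poison may also lie outside the bands, so unrestricted Huber contamination at rate at most $1/2$ is included (Theorem 5).
- For $o(\sqrt n)$ bands of negligible clean mass and a large calibration sample, we find the exact constant, both when the number of bands is known and when it is not (Theorem 6).
- We give a rule with no contamination parameter that is within a factor $O(\log n)$ of optimal for every list of band masses (Proposition 7).
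- We determine the reference size needed against bands of zero clean mass (Corollary 8), and show that one such band can make RCAD-U inconsistent (Proposition 9).

Section 2 discusses earlier work. Section 3 sets out the model, the rules and the theorems, Section 4 derives their consequences, and Sections 5 and 6 cover limitations and conclusions. Appendix A contains the proofs.

## 2 LITERATURE REVIEW

**Conformal calibration from contaminated data.** Clarkson et al. (2024) bound the coverage of split conformal prediction under contamination, and Zhang et al. (2026) find the worst-case change in interval length. Bashari et al. (2025a) recover power by labeling suspicious calibration points. Wang (2026) analyzes the law retained after trimming and certifies coverage with an independent clean audit. Synthetic-powered predictive inference (Bashari et al., 2025b) combines a small trusted sample with a large untrusted one. It gives worst-case coverage bounds, and tighter bounds when the two laws are close. In our setting the laws may stay at constant total variation distance. To our knowledge, no earlier result gives level error $o(n^{-1/2})$ at an unknown constant contamination rate and unknown placement, or characterizes when this is possible.

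**Mixture proportions and supports.** A clean sample together with a mixture sample is the data model of semi-supervised novelty detection (Blanchard et al., 2010). Under a purity condition, Garg et al. (2021) estimate the mixture proportion at rate $\min(n,m)^{-1/2}$. Faster rates are familiar when the target is the volume of a support, as in Baldin and Reiß (2016) for convex sets. With $m=\infty$ and bands of zero clean mass, our problem is related to measuring a union of intervals from a uniform sample.

**Sparse functionals and borrowed tools.** The closest mathematical antecedent is estimation of the sum of an $s$-sparse Gaussian mean in dimension $d$. Following Cai and Low (2004), Collier et al. (2017) show that its minimax squared error has order $s^2\log(1+d/s^2)$. Our transition at $k\approx\sqrt n$ is of the same kind, and our lower bounds use the mixture method found there and in Ingster (1997). Here the noise comes from sample spacings, the bands have unequal widths and may overlap, and we also seek exact constants. We borrow clipping from Huber (1964), the replacement of ranks by fresh random order statistics from Bell and Doksum (1965), and the comparison of nested estimators from Lepski (1990). Scale-dependent thresholds are standard in multiscale testing (Dümbgen and Spokoiny, 2001).

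## 3 METHODOLOGY

### 3.1 SETUP AND THREAT MODEL

The detector is fixed, so we work directly with real scores. The defender observes independent samples

$$R_1,\dots,R_n\overset{\rm iid}{\sim}P,\qquad A_1,\dots,A_m\overset{\rm iid}{\sim}Q=(1-\eta)P+\eta H,\qquad m\ge n\ge3 .$$

The laws $P,H$ and the rate $\eta$ are unknown, and the distribution functions $F_P,F_H$ are continuous. A *rule* is any possibly randomized function of the two samples that returns a threshold $\theta\in[-\infty,\infty]$. Its operating level is $F_P(\theta)$, and the target is $p=1-\alpha$.

Fix $\epsilon\in[0,1/2]$, $\xi\ge0$ and $w\in[0,1]^k$ with $k\ge1$. The class $\mathcal A(\epsilon,\xi,w)$ consists of the triples $(P,H,\eta)$ with $\eta\le\epsilon$ for which there are intervals $B_1,\dots,B_k$, called *bands*, such that

$$P(B_j)\le w_j\ \text{ for all } j,\qquad \eta\,H\Big(\mathbb R\setminus\bigcup_jB_j\Big)\le\xi . \tag{1}$$

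Bands may be empty, unbounded or overlapping, and their locations are unknown. Poison above the clean support occupies one band with $w_1=0$. A cluster of near-duplicate submissions occupies one narrow band. Taking $\xi=\epsilon$ removes all restrictions on placement.

Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$. The *half-width* of a rule on a class is the infimum of those $r$ for which

$$\Pr\big(|F_P(\theta)-p|\le r\big)\ge1-\delta$$

holds for every member. We write $r^\star$ for the infimum of the half-width on $\mathcal A(\epsilon,\xi,w)$ over all rules.

Constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha$ and $\delta$ unless stated otherwise. The notation $W=O_p(z)$ is uniform: for each $\gamma>0$ we have $\Pr(|W|>C_\gamma z)\le\gamma$, with $C_\gamma$ independent of $n$, $m$, the class and its member.

Assign band $j$ the *scale* $\ell_j=\min\{\ell\in\mathbb Z_{\ge0}:2^\ell\ge nw_j\}$, and let $k_\ell$ count the bands of scale $\ell$. For the occupied scales, those with $k_\ell>0$, define

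$$x_\ell=k_\ell\sqrt{2^\ell/n},\qquad L_\ell=\log(e+1/x_\ell),\qquad 
\Psi=\frac1n\sum_{\ell:\,k_\ell>0} k_\ell\Big(\sqrt{2^\ell L_\ell}+L_\ell\Big). \tag{2}$$

### 3.2 TWO CALIBRATION RULES

Both rules estimate the levels $U_i=F_P(R_{(i)})$ of the sorted reference scores. Put $N=n+1$, and let $\kappa$ be a sufficiently large constant depending only on $\delta$.

**Algorithm 1** (Calibration from gap weights). The target is $q=p$ unless stated otherwise.

1. Split the line into $N$ gaps at $R_{(1)}<\dots<R_{(n)}$.
2. Give each gap and each calibration score an independent $\mathrm{Exp}(1)$ weight. Let $Y_i$ be the weight of gap $i$ plus the weights of the calibration scores in it.
3. Compute $\widehat F_1,\dots,\widehat F_n$ by Definition 1 or Definition 2.
4. Take the first $R_{(i)}$ with $\widehat F_i\ge q$, or $+\infty$ if there is none.
5. Project this value onto $[\theta^-,\theta^+]$, where $\theta^\pm$ are the empirical quantiles of the reference at levels $p\pm\kappa/\sqrt n$. Levels at most $0$ give $-\infty$, and levels above $1$ give $+\infty$.

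**Definition 1 (Capped rule).** Let $\widetilde Y_i=Y_i\log 2/\operatorname{med}(Y)$, where the median is the $\lceil N/2\rceil$-th smallest entry. For an integer cap $a\ge1$, set

$$G_i(a)=\sum_{j\le i}\big(\min\{\widetilde Y_j,a\}+e^{-a}\big),\qquad \widehat F_i=G_i(a)/G_N(a).$$

The *adaptive* version uses the largest integer $\hat a\in[1,\log n]$ such that

$$G_N(\hat a)-G_N(a)\le\kappa\sigma_a\ \text{ for all integers }1\le a<\hat a,\qquad\text{where }\sigma_a=a^{2/3}\sqrt{ne^{-a}} . \tag{3}$$

A wide band lets the attacker raise many adjacent weights slightly, which a cap on single gaps does not prevent. The second rule therefore clips sums over blocks of gaps.

**Definition 2 (Tree rule).** Let $J=\lceil\log_2N\rceil$. Given $L_0,\dots,L_J\in[1,\infty]$, put $a_\ell=5(\sqrt{2^\ell L_\ell}+L_\ell)$. For $y\in\mathbb R^{2^J}$, assign values $u_I,v_I$ to the dyadic blocks $I\subseteq\{1,\dots,2^J\}$ from the bottom up. A singleton has $u_{\{j\}}=y_j-1$. A block with halves $I',I''$ has $u_I=v_{I'}+v_{I''}$. For $|I|=2^\ell$, obtain $v_I$ by clipping $u_I$ to $[-a_\ell,a_\ell]$ and subtracting the mean that this clipped value has under i.i.d. $\mathrm{Exp}(1)$ inputs.

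Let $V(y)$ be $v_I$ at the root, and set

$$V_i(y)=\mathbb E\,V(y_1,\dots,y_i,E_{i+1},\dots,E_{2^J}),\qquad E_j\overset{\rm iid}\sim\mathrm{Exp}(1).$$

Take the smallest $\hat t>0$ with $V_N(\hat tY)=0$, or $\hat t=1$ if there is no smallest root, and put $\widehat F_i=(i+V_i(\hat tY))/N$.

### 3.3 ANALYSIS

The random weights in Algorithm 1 remove $P$ from the problem and turn the unknown contamination rate into a scale factor.

**Lemma 3 (Gap representation).** *For every member of $\mathcal A(\epsilon,\xi,w)$ we can write, on an extended probability space, $Y=\mu(X+Z)$. Here $\mu>0$ is a random scalar, $X_1,\dots,X_N$ are i.i.d. $\mathrm{Exp}(1)$, and $Z_i\ge0$ vanishes unless gap $i$ contains a contaminated score. Let $S_i=X_1+\dots+X_i$, and let $\mathcal G$ be the set of gaps that meet a band. Then*

$$\max_{i\le n}|S_i/S_N-U_i|=O_p(m^{-1/2}),\qquad \sum_{i\notin\mathcal G}Z_i=O_p(n\xi).$$

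To beat the reference alone, a rule must therefore recover the realized ratios $S_i/S_N$ more precisely than their own $n^{-1/2}$ fluctuations.

The lower bounds use attacks under which the calibration law never changes. Let $P_0$ be uniform on $[0,1]$, put $\rho=\min\{\alpha,1-\alpha\}/2$, and choose as *window* either $[0,\rho]$ or $[1-\rho,1]$.

A *layer* $\ell$ has integer parameters $k_\ell,M_\ell\ge1$ and a depth $d_\ell>0$. It divides the window into $k_\ell$ equal intervals, divides each into $M_\ell$ cells of length $z_\ell=\rho/(k_\ell M_\ell)$, and selects one cell uniformly from each interval. Take finitely many layers with $\sum_\ell d_\ell\le1$, and make all selections independently. Let $g$ be the sum of $d_\ell\mathbf 1_C$ over the selected cells $C$ of all layers. Its integral is the constant $\eta=\sum_\ell\eta_\ell\le\rho$, where $\eta_\ell=k_\ell z_\ell d_\ell$. Give $P_g$ and $H_g$ the densities $(1-g)/(1-\eta)$ and $g/\eta$ on $[0,1]$. Then

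$$(1-\eta)P_g+\eta H_g=P_0 ,$$

so only the reference carries information about the attack.

**Lemma 4 (Hidden poison).** *With $\nu=n/(1-\eta)^2\le2n$,*

$$\mathrm{KL}\big(\mathbb E_gP_g^{\otimes n}\,\big\|\,P_0^{\otimes n}\big)\le T:=\frac\nu\rho\sum_{\ell,\ell'}\eta_\ell\eta_{\ell'}\exp\big(\nu d_\ell d_{\ell'}\min\{z_\ell,z_{\ell'}\}\big). \tag{4}$$

**Theorem 5 (Narrowest bracket on the operating level).** *For all $m\ge n\ge3$, $\epsilon\in[0,1/2]$, $\xi\ge0$ and $w\in[0,1]^k$,*

$$r^\star\asymp m^{-1/2}+\min\{\epsilon,\ n^{-1/2},\ \xi+\Psi\}. \tag{5}$$

The three entries of the minimum correspond to using only the calibration sample, using only the reference, and combining them. The tree rule attains the last two, with $L_\ell$ from Eq. (2) at occupied scales and $L_\ell=\infty$ elsewhere.

For narrow bands we can identify the constant. Put

$$\Lambda=\log(n/k^2),\qquad h=k\Lambda/n .$$

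Call a sequence of problems with $n\to\infty$ *thin* if

$$\xi=0,\qquad k=o(\sqrt n),\qquad \textstyle\sum_jw_j=o(k/n),\qquad m^{-1/2}=o(h),\qquad h\le\epsilon .$$

**Theorem 6 (Exact constants).** *Along every thin sequence the following hold.*

*(a) We have $r^\star=(\tfrac12+o(1))h$. The capped rule with $a=\lfloor\Lambda\rfloor$ and $q=p(1-h)+h/2$ attains this.*

*(b) The adaptive capped rule, which uses none of $\epsilon,k,w$, has half-width at most $(\max\{\alpha,1-\alpha\}+o(1))h$.*

*(c) Any rule with half-width $o(h)$ on unpoisoned data has half-width at least $(\max\{\alpha,1-\alpha\}-o(1))h$ on the class. Consequently, no rule that is not given $k$ or $w$ achieves a constant smaller than that in (b) along all thin sequences.*

The two constants differ because the attacker's leverage is asymmetric. Hidden mass $h$ above the threshold raises the level by about $(1-\alpha)h$, while the same mass below lowers it by about $\alpha h$. A defender who knows $k$ can aim at the middle of this range. A defender who must also be accurate on unpoisoned data cannot.

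**Proposition 7 (One rule for all placements).** *The tree rule with $L_\ell=\log(e+n)$ at every scale has, on every class $\mathcal A(\epsilon,\xi,w)$, half-width at most*

$$C\Big(m^{-1/2}+\min\Big\{n^{-1/2},\ \epsilon+\frac{\log n}{n},\ \xi+\sum_{j=1}^k\Big(\sqrt{\frac{w_j\log n}n}+\frac{\log n}n\Big)\Big\}\Big).$$

*Replace its output by the empirical $p$-quantile of the calibration sample whenever at most $\kappa'\log n$ reference scores lie in the closed interval between the two, for a large enough constant $\kappa'$. The resulting rule uses none of $\epsilon,\xi,w$ and has half-width at most $C r^\star\log n$ on every class.*

## 4 RESULTS

### 4.1 WHEN THE POISONED SAMPLE HELPS

Table 1 evaluates Theorem 5 for several placements.

**Table 1:** Order of the second term of Eq. (5) at fixed $\epsilon>0$, with $\xi=0$ except in the last row.

| Placement | Order |
|---|---|
| One band of clean mass $0$ | $(\log n)/n$ |
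| $k\le\sqrt n$ bands of clean mass at most $1/n$ each | $k\log(e+\sqrt n/k)/n$ |
| One band of clean mass $w\ge(\log n)/n$ | $\sqrt{w\log(e/w)/n}$ |
| $k$ bands of clean mass $1/k^2$ each | $n^{-1/2}$ |
| Unrestricted | $n^{-1/2}$ |

**Corollary 8 (Value of the two samples).** *Fix $\epsilon\in(0,1/2]$ and $\xi=0$, and consider any sequence of problems with $n\to\infty$.*

*(a) If $w_j=w$ for all $j$, then $r^\star=o(n^{-1/2})$ if and only if $m/n\to\infty$ and $k^2(w+1/n)\to0$.*

*(b) If $w_j=0$ for all $j$ and $k\le\sqrt m$, then $r^\star=O(m^{-1/2})$ if and only if $n=\Omega\big(k\sqrt m\log(e+\sqrt m/k)\big)$.*

Small overlap between poisoned and clean scores is thus not enough. The bands in the fourth row of Table 1 cover clean mass at most $1/k$, yet they are as damaging, up to a constant, as unrestricted placement.

### 4.2 WHERE RCAD-U STANDS

Let $\widehat F_{\rm ref}$ and $\widehat F_{\rm cal}$ be the empirical distribution functions of the two samples. RCAD-U (Anonymous, 2026, Definition 2) sets

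$$k_{\rm up}=\big\lfloor m\sup(\widehat F_{\rm ref}-\widehat F_{\rm cal})_+\big\rfloor,\qquad k_{\rm low}=\big\lfloor m\sup(\widehat F_{\rm cal}-\widehat F_{\rm ref})_+\big\rfloor .$$

It returns the calibration score $\theta_U$ of rank $\lceil p(m-k_{\rm up}-k_{\rm low})\rceil+k_{\rm low}$.

**Proposition 9 (An interior band biases RCAD-U).** *Fix $\eta=\epsilon\in(0,1/2)$ and $0<u<(1-\alpha)(1-\epsilon)$. Suppose $H$ is supported on an interval on which $F_P\equiv u$. As $n,m\to\infty$,*

$$F_P(\theta_U)\to1-\alpha-\frac{\epsilon u}{1-\epsilon}\quad\text{in probability.}$$

At $\alpha=\epsilon=0.1$ and $u=0.8$, the false alarm rate tends to about $0.189$. The authors of RCAD-U note that its level carries over to the clean law only insofar as it trims the contaminated points, and an interior band violates that condition. On the same instance, the adaptive capped rule has level error $O((\log n)/n)$ with probability at least $1-\delta$ when $m\ge n^2$.

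## 5 DISCUSSION

For a deployed detector, the useful information in a reference includes where the calibration counts are locally excessive. Two global tail statistics lose that information. Using it carries no penalty in rate when the band model is wrong, because step 5 of Algorithm 1 guarantees half-width $O(n^{-1/2})$ under every contamination law. A bracket also controls power: whenever $F_P(\theta)\le p+r$, every anomaly whose score has clean level above $p+r$ is flagged.

Our guarantees are high-probability brackets, like Theorem 5 of Anonymous (2026), and we do not claim exact marginal coverage. The attacker chooses a law and does not see the realized samples. We have not optimized $\kappa$ or the constants in Theorem 5, and the $o(1)$ terms in Theorem 6 may decay slowly. For general band masses, we do not know how much of the logarithmic loss in Proposition 7 is necessary.

## 6 CONCLUSION

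Under Huber contamination placed in bands, Eq. (5) gives the best order of accuracy that any calibration rule can obtain with a clean reference. Along thin sequences the optimum is asymptotic to $k\log(n/k^2)/(2n)$, and not knowing $k$ costs exactly a factor $2\max\{\alpha,1-\alpha\}$. At a fixed contamination budget, once $k$ bands of clean mass $w$ satisfy $k^2(w+1/n)\ge1$, discarding the calibration set is optimal up to a constant.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Every numbered result is proved in Appendix A.

## REFERENCES

Anonymous. Robust conformal anomaly detection under calibration poisoning. Submission to ICLR 2027, 2026.

N. Baldin and M. Reiß. Unbiased estimation of the volume of a convex body. *Stochastic Processes and their Applications*, 126, 2016.

M. Bashari, M. Sesia, and Y. Romano. Robust conformal outlier detection under contaminated reference data. *ICML*, 2025a.

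M. Bashari, R. M. Lotan, Y. Lee, E. Dobriban, and Y. Romano. Synthetic-powered predictive inference. arXiv:2505.13432, 2025b.

S. Bates, E. Candès, L. Lei, Y. Romano, and M. Sesia. Testing for outliers with conformal p-values. *Annals of Statistics*, 51, 2023.

C. B. Bell and K. A. Doksum. Some new distribution-free statistics. *Annals of Mathematical Statistics*, 36, 1965.

G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *JMLR*, 11, 2010.

T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 32, 2004.

J. Clarkson, W. Xu, M. Cucuringu, and G. Reinert. Split conformal prediction under data contamination. *COPA*, 2024.

O. Collier, L. Comminges, and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*, 45, 2017.

L. Dümbgen and V. G. Spokoiny. Multiscale testing of qualitative hypotheses. *Annals of Statistics*, 29, 2001.

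S. Garg, Y. Wu, A. Smola, S. Balakrishnan, and Z. C. Lipton. Mixture proportion estimation and PU learning: A modern approach. *NeurIPS*, 2021.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.

Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6, 1997.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

C. Wang. When does trimming help conformal prediction? A retained-law diagnostic under calibration contamination. arXiv:2605.06204, 2026.

X. Zhang, B. Zhang, and L. He. Split conformal interval length under Huber contamination. arXiv:2610.15458, 2026.

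## A PROOFS

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality: the empirical distribution function of $s$ i.i.d. draws from $F$ satisfies $\Pr(\sup|\widehat F-F|>z)\le2e^{-2sz^2}$ (Massart, 1990). We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

Let $K_j$ count the reference scores in $B_j$. Then $\mathbb EK_j\le nw_j$, and $B_j$ meets at most $K_j+1$ gaps, which are consecutive.

### A.1 PROOF OF LEMMA 3

Label each calibration score by the mixture component that produced it, and condition on the number $m_0$ of clean ones. Write $Y_i=X_i'+Z_i'$, where $Z'_i$ is the weight of the contaminated scores in gap $i$.

Attach the weight of gap $i$ itself to $R_{(i)}$, and that of gap $N$ to $+\infty$. List the $m_0+N$ weights making up $X'$ in order of score. They are i.i.d. exponentials independent of the scores. If $\Gamma$ is their total, their partial sums divided by $\Gamma$ form uniform order statistics $W_{(1)},\dots,W_{(m_0+n)}$.

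The ranks $\pi_1<\dots<\pi_n$ of the reference among all clean scores form a uniformly random subset, independent of $W$. Hence the values

$$(X'_1+\dots+X'_i)/\Gamma=W_{(\pi_i)},\qquad i\le n,$$

are distributed as the order statistics of $n$ uniforms, and $X'/\Gamma$ is uniform on the simplex. Draw an independent $\Gamma'\sim\mathrm{Gamma}(N,1)$ and set $\mu=\Gamma/\Gamma'$, $X=X'/\mu$, $Z=Z'/\mu$. Then $X$ has i.i.d. $\mathrm{Exp}(1)$ entries.

By DKW, both $S_i/S_N=W_{(\pi_i)}$ and $U_i$ are within $O_p((m_0+n)^{-1/2})$ of $\pi_i/(m_0+n)$, uniformly in $i$. Since $m_0\sim\mathrm{Bin}(m,1-\eta)$,

$$\mathbb E\frac1\Gamma=\mathbb E\frac1{m_0+n}\le\frac1{(m+1)(1-\eta)}\le\frac2m .$$

This proves the first bound, and also gives $1/\mu=O_p(n/m)$. The contaminated scores outside the bands have expected total weight at most $m\xi$, which proves the second. □

### A.2 PROOF OF LEMMA 4

Let $f_g$ be the density of $P_g^{\otimes n}$, let $\bar f=\mathbb E_gf_g$, and let $g'$ be an independent copy of $g$. Direct integration gives

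$$\int f_gf_{g'}=\Big(1+\frac{\int gg'-\eta^2}{(1-\eta)^2}\Big)^n\le \exp\Big(\nu\int gg'\Big).$$

Apply Jensen's inequality under $f_{g'}$, then independence of the cells of $g$, and then Jensen's inequality over $g'$:

$$\mathrm{KL}=\mathbb E_{g'}\!\int f_{g'}\log\bar f\le\mathbb E_{g'}\log\mathbb E_ge^{\nu\int gg'}\le\sum_\ell\sum_{C}\log\mathbb E_C\mathbb E_{g'}e^{\nu d_\ell\int_Cg'} .$$

The inner sum runs over the $k_\ell$ random cells of layer $\ell$.

Fix such a cell $C$. The exponent is a sum of independent terms $\chi=\nu d_\ell d_{\ell'}|C\cap C'|$, one for each cell $C'$ of $g'$. A term from layer $\ell'$ lies in $[0,s_{\ell\ell'}]$, where $s_{\ell\ell'}=\nu d_\ell d_{\ell'}\min\{z_\ell,z_{\ell'}\}$. Therefore $\log\mathbb Ee^\chi\le e^{s_{\ell\ell'}}\mathbb E\chi$.

Layer $\ell'$ covers almost every point of the window with probability $k_{\ell'}z_{\ell'}/\rho$, so its terms have total mean $\nu d_\ell z_\ell\eta_{\ell'}/\rho$. Summing over $\ell'$, $C$ and $\ell$ gives Eq. (4). □

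### A.3 TWO AUXILIARY LEMMAS

**Lemma 10 (From levels to a threshold).** *Let $b\in[0,1)$, $\zeta\ge0$ and $q\in(0,1)$ be deterministic. On the event*

$$(1-b)U_i-\zeta\le\widehat F_i\le(1-b)U_i+b+\zeta\quad\text{for all }i\le n, \tag{6}$$

*the output $\theta$ of step 4 of Algorithm 1 satisfies*

$$\frac{q-b-\zeta}{1-b}\le F_P(\theta)\le\frac{q+\zeta}{1-b}+O_p(1/n).$$

*With probability at least $1-\delta/5$, step 5 does not increase $|F_P(\theta)-p|$ and leaves it at most $2\kappa/\sqrt n$.*

*Proof.* The lower bound follows from $\widehat F_i\ge q$ at the selected index, and is trivial if $\theta=\infty$. Put $v=(q+\zeta)/(1-b)$. Every index with $U_i\ge v$ has $\widehat F_i\ge q$. Hence $F_P(\theta)>v+z/n$ requires that $[v,v+z/n]$ lie in $[0,1]$ and contain no $U_i$, which has probability at most $e^{-z}$.

For large $\kappa$, DKW gives $\sup|\widehat F_{\rm ref}-F_P|\le(\kappa-1)/\sqrt n$ with probability at least $1-\delta/5$. On this event,

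$$p-2\kappa/\sqrt n\le F_P(\theta^-)\le p\le F_P(\theta^+)\le p+2\kappa/\sqrt n ,$$

which proves the last claim. □

**Lemma 11 (Changing the scale).** *Let $\mathcal F$ be a countable family of functions on $\mathbb R_+^N$, each nondecreasing in every coordinate. If $n\ge4\tau^2$, then for every $z$,*

$$\Pr\Big(\sup_{|t-1|\le\tau/\sqrt n}\ \sup_{f\in\mathcal F}|f(tX)|>z\Big)\le2e^{2\tau^2}\Pr\Big(\sup_{f\in\mathcal F}|f(X)|>z\Big)^{1/2}.$$

*Proof.* By monotonicity it suffices to consider $t=1\pm\tau/\sqrt n$. For either value, the likelihood ratio of $tX$ with respect to $X$ has second moment $(1-\tau^2/n)^{-N}\le e^{4\tau^2}$. Apply the Cauchy–Schwarz inequality. □

### A.4 PROOF OF THE UPPER BOUND IN THEOREM 5

For arbitrary tuning values $L_\ell\in[1,\infty]$, put

$$\Phi=\xi+\frac1n\sum_{j=1}^ka_{\ell_j}+\frac1{\sqrt n}\sum_{\ell=0}^Je^{-L_\ell}.$$

We show that the tree rule has half-width at most

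$$C\big(m^{-1/2}+\min\{n^{-1/2},\Phi\}\big). \tag{7}$$

By the last claim of Lemma 10, we may assume $\Phi\le c_0n^{-1/2}$ for a small constant $c_0$. Since $\Phi\ge1/n$, this forces $n\ge c_0^{-2}$.

**Clean inputs.** Extend $X$ to $2^J$ i.i.d. exponentials and feed it to the tree. The difference $\Delta_I=u_I-v_I$ has mean zero, and both $\Delta_I$ and $v_I$ are nondecreasing functions of $u_I$. For $|\lambda|\le1/2$, convexity gives

$$e^{\lambda u_I}\ge e^{\lambda v_I}+\lambda e^{\lambda v_I}\Delta_I .$$

The factor $\lambda e^{\lambda v_I}$ is nondecreasing in $u_I$ for either sign of $\lambda$. By Chebyshev's association inequality, the last term has nonnegative mean. Thus $\mathbb Ee^{\lambda v_I}\le\mathbb Ee^{\lambda u_I}$, and induction gives, for $|I|=2^\ell$,

$$\mathbb Ee^{\lambda u_I}\le\Big(\frac{e^{-\lambda}}{1-\lambda}\Big)^{2^\ell}\le e^{2^\ell\lambda^2}.$$

If $L_\ell=\infty$, then $\Delta_I=0$. Otherwise take $\lambda=\frac12\min\{1,\sqrt{L_\ell/2^\ell}\}$, so that $\lambda^{-2}\le4\cdot2^\ell$, $2^\ell\lambda^2\le L_\ell/4$ and $\lambda a_\ell\ge5L_\ell/2$. The variable $\Delta_I$ is the centered amount removed by clipping, and $z_+^2\le\lambda^{-2}e^{\lambda z}$ for all real $z$. Hence

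$$\mathbb E\Delta_I^2\le\mathbb E(|u_I|-a_\ell)_+^2\le2\lambda^{-2}e^{2^\ell\lambda^2-\lambda a_\ell}\le8\cdot2^\ell e^{-2L_\ell}.$$

Telescoping gives $\sum_{j\le2^J}(X_j-1)-V(X)=\sum_I\Delta_I$. Blocks of one scale are independent and $2^J\le2n$, so this sum has $L^2$ norm at most $4\sqrt n\sum_\ell e^{-L_\ell}$.

Define $D_i(y)=\sum_{j\le i}(y_j-1)-V_i(y)$. Then $D_i(X)$ is the conditional expectation of that sum given $X_1,\dots,X_i$. Doob's inequality yields $\max_{i\le N}|D_i(X)|=O_p(n\Phi)$.

Each $V_i$ is nondecreasing and 1-Lipschitz in every coordinate, so each $D_i$ is nondecreasing in every coordinate. Choose a constant $\tau\ge4$ such that $|S_N-N|\le\tau\sqrt n/4$ with probability at least $1-\delta/5$, and take $c_0\le1/(2\tau)$. Lemma 11 extends the bound on $\max_i|D_i(tX)|$ to all $|t-1|\le\tau/\sqrt n$ simultaneously.

**Poisoned inputs.** Any change inside a dyadic block of length $2^\ell$ changes the value $v_I$ of that block by at most $2a_\ell$. All later operations are 1-Lipschitz in this value, so each $V_i$ also changes by at most $2a_\ell$.

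The gaps meeting $B_j$ are covered by at most $2+K_j/2^{\ell_j}$ blocks of length $2^{\ell_j}$, a number with mean at most 3. Remove $Z$ from these blocks one at a time, and use Lemma 3 and the Lipschitz property for the coordinates outside $\mathcal G$. This gives

$$\mathcal E:=\sup_{|t-1|\le\tau/\sqrt n}\ \max_{i\le N}\big|i+V_i(t(X+Z))-tS_i\big|=O_p(n\Phi).$$

With probability at least $1-\delta/5$ we have $\mathcal E\le Cn\Phi$, which is at most $\sqrt n$ if $c_0$ is small.

**The unknown scale.** On the two events just described, at $t=1\pm\tau/\sqrt n$ the quantity $tS_N-N$ has sign $\pm$ and magnitude at least $5\tau\sqrt n/8>\mathcal E$. The function $t\mapsto V_N(t(X+Z))$ is continuous and nondecreasing. It therefore has a root, and all its roots lie between these two values.

At the root $t=\hat t\mu$ we have $|N-tS_N|\le\mathcal E$ and $|N\widehat F_i-tS_i|\le\mathcal E$. Hence

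$$\max_i|\widehat F_i-S_i/S_N|\le2\mathcal E/N\le C\Phi .$$

By Lemma 3, outside a further event of probability $\delta/5$, Eq. (6) holds with $b=0$ and $\zeta=C(\Phi+m^{-1/2})$. Lemma 10 proves Eq. (7), using $\delta/5$ for its $O_p$ term and $\delta/5$ for step 5.

**Tuning.** Use Eq. (2) at occupied scales and $L_\ell=\infty$ elsewhere. At occupied scales $e^{-L_\ell}\le x_\ell$, and $n^{-1/2}\sum_\ell x_\ell\le\Psi$, so $\Phi\le\xi+6\Psi$.

Finally, $|F_Q-F_P|\le\epsilon$. By DKW, the empirical $p$-quantile of the calibration sample has half-width at most $\epsilon+Cm^{-1/2}$. The better of the two rules gives the upper bound. □

### A.5 PROOF OF THE LOWER BOUND IN THEOREM 5

Use the window $[0,\rho]$. We first show that if all triples $(P_g,H_g,\eta)$ belong to the class and $T\le(1-2\delta)^2$, then

$$r^\star\ge\rho\eta/2 . \tag{8}$$

Suppose a rule achieves error at most $r\le\rho$ with probability at least $1-\delta$ throughout the class. Under the unpoisoned law $P_0$, the event $|\theta-p|\le r$ has probability at least $1-\delta$. By Lemma 4 and Pinsker's inequality, it has probability greater than $\delta$ under the mixture over $g$.

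Some $g$ and $t$ therefore satisfy both $|t-p|\le r$ and $|F_{P_g}(t)-p|\le r$. Since $t\in[\rho,1-\rho]$,

$$2r\ge t-F_{P_g}(t)=\frac{\eta(1-t)}{1-\eta}\ge\rho\eta .$$

This proves Eq. (8). We apply it to four constructions, with $c$ a sufficiently small constant. A construction of zero mass is omitted, since its bound is trivial.

**Poison outside the bands.** Use one layer consisting of the whole window, with $\eta=c\min\{\epsilon,\xi,n^{-1/2}\}$ and depth $\eta/\rho$. Then $T=(\nu\eta^2/\rho)e^{\nu\eta^2/\rho}$ is small, so $r^\star\ge c'\min\{\epsilon,n^{-1/2},\xi\}$.

**Sampling error.** Take the same $P_g$ with $\eta=c/\sqrt m$, but now as an unpoisoned law that generates both samples. Lemma 4 with $n+m$ in place of $n$, followed by the argument for Eq. (8), gives $r^\star\ge c'm^{-1/2}$.

**Bands of zero clean mass.** Put $L=\log(e+\sqrt n/k)$ and $\Psi_0=kL/n$. Use one layer with $k$ selected cells of depth 1. These cells have zero mass under $P_g$, so they are admissible for every $w$.

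Let $\eta_0=c\min\{\epsilon,n^{-1/2},\Psi_0\}$ and $M=\lceil\rho/\eta_0\rceil$, so that $\eta=\rho/M\in[\eta_0/2,\eta_0]$. With $y=k/\sqrt n$ and $c\le1/2$,

$$T=\frac{\nu\eta^2}\rho e^{\nu\eta/k}\le\frac{2c^2}\rho\min\{1,y^2\log^2(e+1/y)\}\,(e+1/y)\le Cc^2 .$$

Thus $r^\star\ge c'\min\{\epsilon,n^{-1/2},\Psi_0\}$.

**Wide bands.** Call an occupied scale *wide* if $2^\ell\ge L_\ell$, which implies $\ell\ge1$. Let $\phi(x)=x\sqrt{\log(e+1/x)}$, an increasing function, and put $\Sigma=\sum_{\ell\text{ wide}}\phi(x_\ell)$. By Jensen's inequality,

$$\sum_\ell k_\ell L_\ell\le k\log\Big(e+\frac{\sqrt n}k\sum_{\ell\ge0}2^{-\ell/2}\Big)\le3kL .$$

At scales that are not wide, $\sqrt{2^\ell L_\ell}\le L_\ell$. Therefore

$$\Psi\le6\Psi_0+\Sigma/\sqrt n . \tag{9}$$

It remains to prove $r^\star\ge c'\min\{\epsilon,n^{-1/2},\Sigma/\sqrt n\}$ when $\Sigma>0$. Discarding bands only shrinks the class. We keep the wide scales and make two reductions.

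First, if some $x_\ell\ge1$, keep only $\lceil\sqrt{n/2^\ell}\rceil$ bands of that scale and no others. The new $x_\ell$ lies in $[1,3]$, the scale stays wide, and $\Sigma\ge1$ both before and after. We may therefore assume that every $x_\ell\le3$.

Second, let $\ell_0$ be the smallest remaining scale, and discard each scale $\ell_0+j$ with $x_{\ell_0+j}<2^{-j}x_{\ell_0}$. Since $\phi(2^{-j}x)\le2^{-j}\sqrt{1+j}\,\phi(x)$, this reduces $\Sigma$ by at most a constant factor. The surviving scales satisfy $L_{\ell_0+j}\le(1+j)L_{\ell_0}\le(1+j)2^{\ell_0}$, and so

$$\sum_\ell\sqrt{L_\ell/2^\ell}\le C. \tag{10}$$

From now on, $\Sigma$ and all sums refer to the surviving scales. Give each of them a layer with $k_\ell$ selected cells and

$$M_\ell=\Big\lceil\frac n{k_\ell2^\ell}\Big\rceil,\qquad d_\ell=\gamma\sqrt{L_\ell/2^\ell},\qquad\gamma=c\min\Big\{1,\frac1\Sigma,\frac{\epsilon\sqrt n}\Sigma\Big\}.$$

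By Eq. (10), $\sum_\ell d_\ell\le1$. Since $k_\ell2^\ell\le nx_\ell^2\le9n$, we have $\rho2^\ell/(10n)\le z_\ell\le\rho2^\ell/n$. A cell has clean mass at most $2z_\ell\le2^{\ell-1}/n$, which is less than $w_j$ for every band of scale $\ell$. Also

$$\frac{\rho\gamma\phi(x_\ell)}{10\sqrt n}\le\eta_\ell\le\frac{\rho\gamma\phi(x_\ell)}{\sqrt n}.$$

Hence $\eta\le\epsilon$, the attack is admissible, and $\eta\ge(c\rho/10)\min\{\epsilon,n^{-1/2},\Sigma/\sqrt n\}$.

The exponent in Eq. (4) is at most $\gamma^22^{-|\ell-\ell'|/2}\sqrt{L_\ell L_{\ell'}}$. Put $f_\ell=\phi(x_\ell)\sqrt{L_\ell}\,e^{L_\ell/4}$. Using $e^s\le1+se^s$ and $\gamma^2\le1/2$, we obtain

$$T\le2\rho\gamma^2\Big(\Sigma^2+\sum_{\ell,\ell'}2^{-|\ell-\ell'|/2}f_\ell f_{\ell'}\Big)\le C\gamma^2\Big(\Sigma^2+\sum_\ell f_\ell^2\Big).$$

The ratio $f_\ell^2/\phi(x_\ell)=x_\ell L_\ell^{3/2}(e+1/x_\ell)^{1/2}$ is bounded for $x_\ell\in(0,3]$. Thus $T\le C\gamma^2(\Sigma^2+\Sigma)\le Cc^2$, and Eq. (8) applies.

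Combining the four bounds with Eq. (9) completes the proof. □

### A.6 PROOF OF THEOREM 6

Along a thin sequence, $\Lambda\to\infty$, $h\to0$ and $1/n=o(h)$. Fix $\gamma\in(0,1)$.

**Lower bounds.** Use one layer with $k$ selected cells of depth 1 and $M=\lceil\rho/((1-\gamma)h)\rceil$. The attack is admissible, $\eta=(1-\gamma+o(1))h$, and

$$T=\frac{\nu\eta^2}\rho e^{\nu\eta/k}\le C\Lambda^2e^{-(\gamma-o(1))\Lambda}\to0 .$$

The laws of the data with no poison, with the bottom-window mixture and with the top-window mixture are therefore within $o(1)$ of each other in total variation.

For $r\le h$ and large $n$, the thresholds with level error at most $r$ under $P_g$ form an interval of radius $(1-\eta)r$. Its center does not depend on $g$. It is $p+\alpha\eta$ for the bottom window and $p-(1-\alpha)\eta$ for the top window. Under $P_0$, the thresholds with error at most $r_0\le h$ form $[p-r_0,p+r_0]$.

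Suppose a rule achieves $r$ on the class and $r_0$ on unpoisoned data. Under $P_0$, its output lies in each of the three intervals with probability at least $1-\delta-o(1)>1/2$. Any two of them must intersect, which gives

$$2r\ge\eta,\qquad r+r_0\ge\max\{\alpha,1-\alpha\}\,\eta .$$

Letting $\gamma\to0$ proves the lower bound in (a) and the first claim of (c).

For the second claim of (c), take $m=n^2$, $\epsilon=1/2$ and all $w_j=0$. Both $k=1$ and $k=\lfloor n^{1/4}\rfloor$ give thin sequences. A finite constant on the first implies half-width $O((\log n)/n)$ on unpoisoned data, which is $o(h)$ for the second.

**Decomposing the capped sums.** Let $K$ count the nonzero entries of $Z$. Since $\xi=0$, we have $K\le k+\sum_jK_j=k(1+o_p(1))$. We work on the event $K\le2k\le\sqrt n$, whose probability tends to 1.

On this event, $\operatorname{med}(X+Z)$ lies between the order statistics of $X$ of ranks $\lceil N/2\rceil$ and $\lceil N/2\rceil+\lfloor\sqrt n\rfloor$. Both equal $\log2+O_p(n^{-1/2})$ by DKW. Thus $\widetilde Y=t(X+Z)$ with $t=1+O_p(n^{-1/2})$.

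Write $G_i(a)=tS_i+\beta_i(a)-D_{i,a}(tX)$, where

$$D_{i,a}(y)=\sum_{j\le i}\big((y_j-a)_+-e^{-a}\big),\qquad\beta_i(a)=\sum_{j\le i}\big(\min\{t(X_j+Z_j),a\}-\min\{tX_j,a\}\big).$$

Each summand of $\beta_i(a)$ lies in $[0,a]$, is 1-Lipschitz in $a$, and vanishes if $Z_j=0$. Hence, for $a'<a$,

$$0\le\beta_i(a)\le\beta_N(a)\le Ka,\qquad\beta_N(a)-\beta_N(a')\le K(a-a'). \tag{11}$$

The summands of $D_{i,a}(X)$ are independent and centered, with variance at most $2e^{-a}$. Kolmogorov's inequality gives

$$\Pr\big(\max_i|D_{i,a}(X)|>z\sigma_a\big)\le4z^{-2}a^{-4/3}.$$

Sum over the integers $a\ge1$ and apply Lemma 11 to obtain

$$\Xi:=\sup_{a\ge1}\max_{i\le N}|D_{i,a}(tX)|/\sigma_a=O_p(1).$$

The constants in this bound are the same for all thin sequences. We can therefore choose $\kappa$, depending only on $\delta$, so that $2+2\Xi\le\kappa$ with probability at least $1-\delta/5-o(1)$. We work on this event too.

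**The two caps.** Put $a^\star=\lfloor\Lambda\rfloor$. The sequence $\sigma_a$ decreases over the positive integers, and $\sigma_{a^\star}\le\sqrt e\,k\Lambda^{2/3}=o(k\Lambda)$. We claim that both $a=a^\star$ and $a=\hat a$ satisfy

$$\beta_N(a)\le(1+o_p(1))k\Lambda,\qquad\max_i|D_{i,a}(tX)|=o(k\Lambda). \tag{12}$$

For $a^\star$, this follows from Eq. (11) and the bound on $\Xi$.

For $a<a^\star$, the inequality $k\le\sqrt{ne^{-a^\star}}$ gives

$$K(a^\star-a)\le2(a^\star-a)e^{-(a^\star-a)/2}\sqrt{ne^{-a}}\le2\sigma_a .$$

Hence $G_N(a^\star)-G_N(a)\le(2+2\Xi)\sigma_a\le\kappa\sigma_a$. So $a^\star$ passes the test in Eq. (3), and $\hat a\ge a^\star$. Applying Eq. (3) with $a=a^\star$ when $\hat a>a^\star$, we get

$$\beta_N(\hat a)\le\beta_N(a^\star)+(\kappa+2\Xi)\sigma_{a^\star},\qquad\max_i|D_{i,\hat a}(tX)|\le\Xi\sigma_{a^\star}.$$

This proves Eq. (12).

**The threshold.** For either cap, $tS_N=n(1+o_p(1))$ and Eq. (12) give, uniformly in $i$,

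$$\widehat F_i=\frac{tS_i+\beta_i}{tS_N+\beta_N}+o_p(h).$$

The fraction is a convex combination of $S_i/S_N$ and a number in $[0,1]$, with weight at most $(1+o_p(1))h$ on the latter. By Lemma 3 and $m^{-1/2}=o(h)$, Eq. (6) holds with $b=(1+\gamma)h$ and $\zeta=\gamma h$, outside a further event of vanishing probability.

Lemma 10 bounds the level error by $(\frac12+2\gamma+o_p(1))h$ when $q=p(1-h)+h/2$, and by $(\max\{\alpha,1-\alpha\}+2\gamma+o_p(1))h$ when $q=p$. The total failure probability is at most $2\delta/5+o(1)$. Letting $\gamma\to0$ proves the upper bounds in (a) and (b). □

### A.7 PROOF OF PROPOSITION 7

With $L_\ell=\log(e+n)$, the last term of $\Phi$ is at most $C/n$. Since $2^{\ell_j}\le1+2nw_j$, we have $a_{\ell_j}\le C(\sqrt{nw_j\log n}+\log n)$. Equation (7) gives the first and third entries of the minimum. The second follows because every class is contained in $\mathcal A(\epsilon,\epsilon,(0))$ and the rule does not depend on the class.

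For the last claim, run the tree rule with $\delta/4$ in place of $\delta$. Call its output $\theta_T$ and its error bound $r_T$. Let $\theta_Q$ be the calibration quantile, whose error is at most $r_Q=\epsilon+Cm^{-1/2}$ with probability at least $1-\delta/4$. Let $\bar r$ be the right side of Eq. (5). We will use that $r_T\le C(\bar r+1/n)\log n$.

Suppose $\bar r\ge1/n$. Partition $[0,1]$ into equal intervals of length between $C_1(\log n)/n$ and $2C_1(\log n)/n$, where $C_1$ is large in terms of $\kappa'$ and $\delta$. If $C_1(\log n)/n>1$, the claim is trivial. By a Chernoff bound and a union bound, each interval contains more than $\kappa'\log n$ of the $U_i$ with probability at least $1-\delta/4$. On this event, replacing $\theta_T$ by $\theta_Q$ moves the level by at most $4C_1(\log n)/n$. The final error is at most $C\bar r\log n$.

Suppose $\bar r<1/n$. Since $\Psi\ge1/n$, the minimum in Eq. (5) equals $\epsilon$, and $r_Q\le C\bar r$. With probability at least $1-\delta/2$, both thresholds meet their error bounds and so have levels within $C_2(\log n)/n$ of $p$, with $C_2$ independent of $\kappa'$. For large $\kappa'$, Markov's inequality shows that this interval of levels contains at most $\kappa'\log n$ of the $U_i$ with probability at least $1-\delta/4$. The rule then returns $\theta_Q$, with error at most $C\bar r$.

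Theorem 5 gives $\bar r\le Cr^\star$, which completes the proof. □

### A.8 PROOF OF COROLLARY 8

With $\epsilon>0$ fixed, Theorem 5 gives $r^\star\asymp m^{-1/2}+\min\{n^{-1/2},\Psi\}$ for large $n$.

In (a), only one scale is occupied. It satisfies $x_\ell\asymp k\sqrt{w+1/n}$ and $x_\ell\le\sqrt n\,\Psi\le2x_\ell\log(e+1/x_\ell)$. So $\sqrt n\,\Psi\to0$ exactly when $k^2(w+1/n)\to0$.

In (b), $\Psi\asymp k\log(e+\sqrt n/k)/n$. We treat the indices with $n\le k^2$ and $n>k^2$ separately. If $n\le k^2$, the minimum is $n^{-1/2}$, and the stated reference size lies between $\sqrt{nm}$ and $Cm$. Both conditions are then equivalent to $n=\Omega(m)$.

If $n>k^2$, the minimum has order $\Psi$. Put $y=n/k^2\ge1$ and $y_0=\sqrt m/k\ge1$. The condition $\Psi=O(m^{-1/2})$ reads $y/\log(e+\sqrt y)=\Omega(y_0)$. This is equivalent to $y=\Omega(y_0\log(e+y_0))$, as claimed. □

### A.9 PROOF OF PROPOSITION 9

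We have $F_P-F_Q=\epsilon(F_P-F_H)$. Across the band, $F_H$ rises from 0 to 1 while $F_P=u$. Hence $\sup(F_P-F_Q)=\epsilon u$ and $\sup(F_Q-F_P)=\epsilon(1-u)$.

By DKW, $k_{\rm up}/m$ and $k_{\rm low}/m$ converge in probability to these values, and

$$F_Q(\theta_U)\to p(1-\epsilon)+\epsilon(1-u).$$

Since $u<p(1-\epsilon)$, this limit exceeds $(1-\epsilon)u+\epsilon$, the value of $F_Q$ at the right end of the band. Thus $\theta_U$ lies above the band with probability tending to 1. There $F_Q=(1-\epsilon)F_P+\epsilon$, and solving for $F_P(\theta_U)$ gives the stated limit. □
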